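# The Persistent Homology of Distance Functions below the Johnson–Lindenstrauss Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheehy showed that a random projection of $n$ weighted points into $O(\varepsilon^{-2}\log n)$ dimensions preserves the persistent homology of their distance function up to a factor of $1+\varepsilon$. We show that $O(\varepsilon^{-1}\log(2+\varepsilon n))$ dimensions suffice if one first adds weighted centroids, which leave the distance function unchanged. More generally, adding the centroids of $m$-tuples divides the error caused by the projection by $m$. A second construction attains the same dimension for weighted $k$th nearest neighbor distances. This dimension is optimal for every $k\le n/2$, apart from the trivial bound $O(n)$. Extra points are necessary: without them, the dependence on $1/\varepsilon$ is quadratic up to a logarithm.

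## 1 Introduction

How many dimensions does it take to hold the persistent homology of $n$ points? Let $P\subset\mathbb{R}^D$ be a weighted point set, let $\mathrm{d}_P$ be its distance function, and let $\mathrm{d}_P^k$ be its $k$th nearest neighbor distance. Sheehy [20, Theorem 6] proved that a linear map that preserves squared distances and inner products with error $\varepsilon$ preserves the persistent homology of $\mathrm{d}_P^k$ up to a factor of $1/\sqrt{1-4\varepsilon}$. By the Johnson–Lindenstrauss (JL) Lemma [12], $O(\varepsilon^{-2}\log n)$ dimensions suffice.

Kerber and Raghvendra [13] independently obtained this dimension for Čech filtrations. Lotz [16] improved the constants and replaced $\log n$ by $\omega^2$, where $\omega$ is the Gaussian width of the normalized differences of $P$. Arya, Boissonnat, Dutta, and Lotz [4] extended these results to the $k$-distance. All of these arguments work by preserving pairwise distances up to $1+\varepsilon$. The best dimension for that task is now known to be $\Theta(\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\})$, by the upper bound of Jain [11] and the lower bounds of Larsen and Nelson [14] and Alon and Klartag [3]. This approach can therefore go no further in the worst case.

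In this paper, we use the fact that many weighted point sets have the same distance function, and that some of them tolerate projection much better than others. Let $P_m$ consist of the centroids of all $m$-tuples of $P$, suitably weighted, so that $\mathrm{d}_{P_m}=\mathrm{d}_P$. We show that a projection with distortion $1+\theta$ on $P_m$ changes the persistent homology by a factor of only $1+O(\theta/m)$. As in [20], the projection is linear and does not alter the weights. Consequently, for every $1\le m\le1/\varepsilon$, a random projection of $P_m$ into

$$O\!\left(\frac{\min\{\log(2+n/m),\ \omega^2\}}{m\,\varepsilon^2}\right)$$

dimensions gives a $(1+\varepsilon)$-approximation, at all scales and in all homological degrees. The case $m=1$ gives the bounds of Sheehy and Lotz for $\mathrm{d}_P$. The case $m=\lfloor1/\varepsilon\rfloor$ improves both by a factor of order at least $1/\varepsilon$.

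For $k\ge2$, we supplement the projection with nonlinear coordinates. Together with a lower bound, this shows that for every $k\le n/2$, the worst-case dimension needed for a weighted distance function to $(1+\varepsilon)$-approximate the persistent homology of $\mathrm{d}_P^k$ is

$$\Theta\!\left(\min\left\{n,\ \frac{\log(2+\varepsilon n)}{\varepsilon}\right\}\right).$$

For example, at $\varepsilon=n^{-1/2}$ this is $\Theta(\sqrt n\log n)$, whereas preserving distances takes $\Theta(n)$ dimensions.

The saving in dimension is paid for in points. At the optimal dimension, $P_m$ has $(2+\varepsilon n)^{O(1/\varepsilon)}$ points. For $k\ge2$ our point set is finite, but we do not bound its size. Some extra points are unavoidable, because $n$ points can require $\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$ dimensions however they are placed and weighted.

Several of our tools come from earlier work. Centroids weighted by their variance are familiar from the $k$-distance [9, 20]. Variance formulas for enclosing balls drive the proofs in [16, 4], and Adams, Mémoli, Moy, and Wang [1] study filtrations of probability measures by variance. Lemma 5 uses Maurey's empirical method [19], and it is akin to the classical estimates for Gelfand widths [7]. The duality argument in Lemma 8 is modeled on the one used for terminal embeddings [17, 18]. Other connections between widths and persistence appear in the work of Balitskiy, Coskunuzer, and Mémoli [5].

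## 2 Background

**Distance Functions** Throughout, $P\subset\mathbb{R}^D$ is a set of $n\ge2$ distinct points with weights $w(p)\ge0$. Put

$$\pi_p(x):=\sqrt{\|x-p\|^2+w(p)^2}.$$

For $1\le k\le n$, let $\mathrm{d}_P^k(x)$ be the $k$th smallest of the numbers $\pi_p(x)$, and let $\mathrm{d}_P:=\mathrm{d}_P^1$. Points keep their weights under a linear map. The definition of $\mathrm{d}_P$, and Lemma 2 below, apply equally to indexed families in which locations repeat.

**Means and Variances** Let $\Delta(P)$ be the simplex of probability vectors indexed by $P$. The *mean*, *variance*, and *energy* of $\lambda\in\Delta(P)$ are

$$b(\lambda):=\sum_p\lambda_pp,\qquad V(\lambda):=\sum_p\lambda_p\|p-b(\lambda)\|^2,\qquad E(\lambda):=V(\lambda)+\sum_p\lambda_pw(p)^2.$$

We repeatedly use the standard identities

$$\sum_p\lambda_p\|x-p\|^2=\|x-b(\lambda)\|^2+V(\lambda),\qquad V(\lambda)=\frac12\sum_{p,q}\lambda_p\lambda_q\|p-q\|^2.\tag{1}$$

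For a linear map $f$, we write $V_f(\lambda)$ for the variance computed from the points $f(p)$.

**Approximate Persistent Homology** Homology has coefficients in a fixed field. For a nonnegative function $\varphi$, let $\mathrm{Pers}(\varphi)$ be the persistence module $\{H_*(\varphi^{-1}[0,\alpha])\}_{\alpha\ge0}$, taken in all degrees and up to isomorphism. We say that $\mathrm{Pers}(\psi)$ is a *$c$-approximation* to $\mathrm{Pers}(\varphi)$ if the modules are $c$-interleaved. This means that there are maps

$$H_*(\varphi^{-1}[0,\alpha])\to H_*(\psi^{-1}[0,c\alpha]),\qquad H_*(\psi^{-1}[0,\alpha])\to H_*(\varphi^{-1}[0,c\alpha]),$$

natural in $\alpha$, whose composites are the maps induced by inclusion. This holds, for instance, if $\varphi/c\le\psi\le c\varphi$ on a common domain. The factors multiply when approximations are composed.

By stability [8], a $c$-interleaving matches the persistence diagrams so that births and deaths move by a factor of at most $c$, and unmatched pairs have death-to-birth ratio at most $c^2$. For $c=1+\varepsilon$, this agrees with the definition by matchings in [20], up to a constant factor in $\varepsilon$.

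**Maps with Convex Fibers** The Vietoris–Begle Theorem [6] says that a continuous surjection between compact metric spaces with acyclic fibers induces isomorphisms in Čech homology with field coefficients. We use it in the following form.

**Lemma 1.** *Let $X$ be a closed convex semialgebraic set, and let $r$ be a linear map. Let $H:X\to[0,\infty)$ be continuous and semialgebraic with compact sublevel sets, and suppose that $H$ is convex on every fiber of $r$. For $y\in r(X)$, put $\bar H(y):=\min\{H(x):x\in X,\ r(x)=y\}$. Then $\mathrm{Pers}(\sqrt H)=\mathrm{Pers}(\sqrt{\bar H})$.*

*Proof.* The map $r$ sends $\{H\le\alpha^2\}$ onto $\{\bar H\le\alpha^2\}$ with nonempty compact convex fibers. Both sets are compact and semialgebraic, hence triangulable, so their Čech and singular homology agree. Thus $r$ induces isomorphisms in homology, and it commutes with inclusions. □

**Lemma 2.** *$\mathrm{Pers}(\mathrm{d}_P)=\mathrm{Pers}(\sqrt E)$.*

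*Proof.* On $\mathbb{R}^D\times\Delta(P)$, let $H(x,\lambda)=\sum_p\lambda_p\pi_p(x)^2$. This function is linear in $\lambda$, with minimum $\mathrm{d}_P(x)^2$. It is convex in $x$, with minimum $E(\lambda)$ by (1). Apply Lemma 1 to the two coordinate projections. □

**Random Projection** The *Gaussian width* of $U\subset\mathbb{R}^D$ is $\omega(U):=\mathbb{E}\sup_{u\in U}g^\top u$, where $g$ is a standard Gaussian vector. It is unchanged by taking convex hulls. A finite set of unit vectors satisfies $\omega(U)^2\le2\log|U|$. We write

$$U_P:=\left\{\frac{p-q}{\|p-q\|}:p,q\in P,\ p\ne q\right\},\qquad\omega:=\omega(U_P).$$

The following form of the JL Lemma is obtained by squaring the deviation bound in [15, Theorem 1.4]. Here and below, $C$ denotes a sufficiently large absolute constant.

**Lemma 3.** *Let $U$ be a subset of the unit ball of $\mathbb{R}^D$, let $\eta,\delta\in(0,1)$, and let $A$ be a $d\times D$ matrix of independent standard Gaussians with $d\ge C(\omega(U)^2+\log(2/\delta))/\eta^2$. With probability at least $1-\delta$, every $u\in U$ satisfies $\big|\|Au\|^2/d-\|u\|^2\big|\le\eta$.*

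## 3 The Main Results

Section 3.1 defines the weighted centroids and isolates the property of random projections that we need. Section 3.2 treats the distance function, and Section 3.3 treats $k$th nearest neighbor distances. Section 3.4 combines them into the main theorem, and Section 3.5 proves the lower bounds.

### 3.1 Centroids under Random Projection

Fix a positive integer $m$. For a multiset $S$ of $m$ points of $P$, let $\rho_S\in\Delta(P)$ be its empirical distribution. Define $P_m$ to be the family of points

$$c_S:=b(\rho_S)\quad\text{with weights}\quad w_S:=\sqrt{E(\rho_S)}.$$

Then $P_1=P$, and $|P_m|=\binom{n+m-1}{m}\le(e(1+n/m))^m$. By (1),

$$\|x-c_S\|^2+w_S^2=\frac1m\sum_{p\in S}\pi_p(x)^2.\tag{2}$$

The right side is at least $\mathrm{d}_P(x)^2$, with equality when $S$ consists of $m$ copies of a minimizer of $\pi_p(x)$. Hence $\mathrm{d}_{P_m}=\mathrm{d}_P$. The added points are redundant in $\mathbb{R}^D$, but they need not be redundant after projection.

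**Definition 4.** *Let $0<\theta\le1$. A linear map $f:\mathbb{R}^D\to\mathbb{R}^d$ is a* $(\theta,m)$-projection *for $P$ if, for all $p,q\in P$ and all $\lambda,\lambda'\in\Delta(P)$,*

$$\|f(p)-f(q)\|^2\le(1+\theta)\|p-q\|^2,\tag{3}$$

$$\|f(b(\lambda))-f(b(\lambda'))\|^2\ge\|b(\lambda)-b(\lambda')\|^2-\frac\theta m\big(V(\lambda)+V(\lambda')\big).\tag{4}$$

Applied to point masses, (4) says that $f$ shrinks no distance in $P$.

**Lemma 5.** *Let $\ell_m:=\min\{\log(2+n/m),\omega^2\}$.*

1. *If a linear map $f$ satisfies $\|u-v\|^2\le\|f(u)-f(v)\|^2\le(1+\theta)\|u-v\|^2$ for all $u,v\in P_m$, then it is a $(\theta,m)$-projection for $P$.*
2. *If $A$ is a $d\times D$ standard Gaussian matrix and $d\ge C(m\ell_m+\log(2/\delta))/\theta^2$, then $f=A/\sqrt{(1-\theta/3)d}$ is a $(\theta,m)$-projection for $P$ with probability at least $1-\delta$.*

*Proof.* Given $\lambda,\lambda'\in\Delta(P)$, write $z=b(\lambda)-b(\lambda')$ and $s=(V(\lambda)+V(\lambda'))/m$.

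For the first claim, (3) holds because $P\subseteq P_m$. It implies $V_f\le(1+\theta)V$ by (1). Let $X$ and $X'$ be the centroids of $m$ samples from $\lambda$ and $m$ samples from $\lambda'$, all independent. Both are points of $P_m$, so

$$\|z\|^2+s=\mathbb{E}\|X-X'\|^2\le\mathbb{E}\|f(X)-f(X')\|^2=\|f(z)\|^2+\frac{V_f(\lambda)+V_f(\lambda')}{m}\le\|f(z)\|^2+(1+\theta)s.$$

This is (4).

For the second claim, we use Lemma 3 with $\eta=\theta/3$. Note that $(1+\eta)/(1-\eta)\le1+\theta$ and $\eta/(1-\eta)\le\theta$.

Suppose that $\ell_m=\log(2+n/m)$. Let $U$ be the set of normalized nonzero differences of $P_m$. Then $\omega(U)^2\le4\log|P_m|=O(m\ell_m)$, and Lemma 3 gives the hypothesis of the first claim.

Suppose instead that $\ell_m=\omega^2$. Let $U$ be the set of all vectors $z/\sqrt{\|z\|^2+s}$ with $z\ne0$. We have $z=\sum_{p,q}\lambda_p\lambda'_q(p-q)$, and by Cauchy–Schwarz and (1),

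$$\sum_{p,q}\lambda_p\lambda'_q\|p-q\|\le\sqrt{\|z\|^2+ms}\le\sqrt m\,\sqrt{\|z\|^2+s}.$$

Since $U_P$ is symmetric, it follows that $U\subseteq\sqrt m\,\mathrm{conv}(U_P)$. So $\omega(U)^2\le m\omega^2$, and Lemma 3 gives

$$\big|(1-\eta)\|f(z)\|^2-\|z\|^2\big|\le\eta(\|z\|^2+s)$$

for all $\lambda,\lambda'$. The lower bound on $\|f(z)\|^2$ gives (4). The upper bound gives (3), because $s=0$ for point masses. □

### 3.2 Persistent Homology under Random Projection

**Theorem 6.** *Let $f$ be a $(\theta,m)$-projection for a weighted point set $P$, with $\theta<m$. Then $\mathrm{Pers}(\mathrm{d}_{f(P_m)})$ is a $1/\sqrt{1-\theta/m}$-approximation to $\mathrm{Pers}(\mathrm{d}_P)$.*

*Proof.* Put $\kappa=\theta/m$. Let $E'$ be the energy of the weighted family $f(P_m)$, regarded as a function on $\Delta(P_m)$. Consider the linear surjection

$$r:\Delta(P_m)\to\Delta(P),\qquad r(\mu):=\sum_S\mu_S\rho_S.$$

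If $r(\mu)=\lambda$, then $\sum_S\mu_Sc_S=b(\lambda)$. Because $f$ is linear,

$$E'(\mu)=\sum_S\mu_S\big(\|f(c_S)-f(b(\lambda))\|^2+w_S^2\big).\tag{5}$$

In particular, $E'$ is affine on each fiber of $r$. Let $\bar E(\lambda)$ be its minimum on the fiber over $\lambda$. By Lemmas 1 and 2,

$$\mathrm{Pers}(\mathrm{d}_{f(P_m)})=\mathrm{Pers}(\sqrt{E'})=\mathrm{Pers}(\sqrt{\bar E}),\qquad\mathrm{Pers}(\mathrm{d}_P)=\mathrm{Pers}(\sqrt E).$$

It therefore suffices to prove that $(1-\kappa)E\le\bar E\le(1+\kappa)E$.

Let $r(\mu)=\lambda$. Averaging (2) at $x=b(\lambda)$ gives

$$E(\lambda)=\sum_S\mu_S\big(\|c_S-b(\lambda)\|^2+w_S^2\big).\tag{6}$$

Subtract (6) from (5), use the pairwise form of the variance, and apply (4) to each pair $\rho_S,\rho_{S'}$. This yields

$$\begin{aligned}
E'(\mu)-E(\lambda)&=\frac12\sum_{S,S'}\mu_S\mu_{S'}\big(\|f(c_S)-f(c_{S'})\|^2-\|c_S-c_{S'}\|^2\big)\\
&\ge-\kappa\sum_S\mu_SV(\rho_S)\\
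&\ge-\kappa E(\lambda).
\end{aligned}$$

The last step uses $V(\rho_S)\le w_S^2$ and (6). Hence $\bar E\ge(1-\kappa)E$.

For the upper bound, let $\mu$ be the distribution of the multiset formed by $m$ independent samples from $\lambda$. Then $r(\mu)=\lambda$. Averaging $m$ independent samples divides the variance by $m$, so (5), (6), and (3) give

$$E'(\mu)-E(\lambda)=\frac{V_f(\lambda)-V(\lambda)}{m}\le\kappa V(\lambda)\le\kappa E(\lambda).$$

Hence $\bar E\le(1+\kappa)E$. □

### 3.3 The $k$th Nearest Neighbor Distance

Lemma 2 relies on $\mathrm{d}_P$ being a minimum of the $\pi_p$, so $k\ge2$ calls for a different argument. We add $d+1$ coordinates to the projection, from which the relevant values of $\pi_p$ can be recovered with small relative error.

Fix a $(\theta,m)$-projection $f:\mathbb{R}^D\to\mathbb{R}^d$ for $P$, and put $\kappa=\theta/m$. For $\lambda\in\Delta(P)$, define

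$$y:=\sum_q\lambda_qf(q),\qquad t:=\sum_q\lambda_q\|f(q)\|^2.$$

The linear map $\lambda\mapsto(y,t)$ sends $\Delta(P)$ onto a polytope $Y\subset\mathbb{R}^{d+1}$. For each $p\in P$, the quantity

$$T_p:=\sum_q\lambda_q\|f(q)-f(p)\|^2=t-2y^\top f(p)+\|f(p)\|^2$$

depends only on $(y,t)$. Define the convex functions

$$\Phi_p(\lambda):=\max\{\pi_p(b(\lambda))^2,\ T_p/4\},$$

and let $\Phi(\lambda)$ be the $k$th smallest of their values. The term $T_p/4$ will turn additive errors into relative ones. We first check that it does not affect the topology.

**Lemma 7.** *$\mathrm{Pers}(\sqrt\Phi)=\mathrm{Pers}(\mathrm{d}_P^k)$.*

*Proof.* Fix $\alpha\ge0$, and consider the closed convex sets $B_p=\{\pi_p\le\alpha\}\subset\mathbb{R}^D$ and $K_p=\{\Phi_p\le\alpha^2\}\subset\Delta(P)$. The sublevel sets to be compared consist of the points in at least $k$ of the $B_p$, and the points in at least $k$ of the $K_p$. Clearly $b(K_p)\subseteq B_p$.

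For $x\in\mathbb{R}^D$, let $\sigma(x)=\{p:x\in B_p\}$. Suppose that $\sigma=\sigma(x)$ is nonempty. The point of $\mathrm{conv}(\sigma)$ nearest to $x$ also lies in every $B_p$ with $p\in\sigma$. Write this point as $b(\lambda_\sigma)$ with $\lambda_\sigma$ supported on $\sigma$. Then $V(\lambda_\sigma)\le\alpha^2$. By (3) and (1), for $p\in\sigma$ we have

$$T_p\le2\big(V(\lambda_\sigma)+\|b(\lambda_\sigma)-p\|^2\big)\le4\alpha^2$$

at $\lambda_\sigma$. So $\lambda_\sigma\in K_p$ for all $p\in\sigma$. Fix one such $\lambda_\sigma$ for each nonempty $\sigma$ that occurs, and choose $\lambda_\emptyset$ arbitrarily.

The finitely many open sets $\{x:\sigma(x)\subseteq\sigma\}$ cover $\mathbb{R}^D$. Take a subordinate partition of unity $\{\chi_\sigma\}$, and put $r(x)=\sum_\sigma\chi_\sigma(x)\lambda_\sigma$. By convexity, $r(B_p)\subseteq K_p$ for every $p$.

Thus $b\circ r$ maps each $B_p$ into itself, and $r\circ b$ maps each $K_p$ into itself. So do the straight-line homotopies from these maps to the identity. Hence $b$ restricts to a homotopy equivalence of the sublevel sets. Since $b$ does not depend on $\alpha$, it commutes with inclusions. □

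Next we choose a base point over each $y$. Triangulate the lower hull of $Y$ without adding vertices, which gives a Delaunay triangulation of $f(P)$. Let $\nu=\nu(y)\in\Delta(P)$ be the barycentric coordinates of $y$ in this triangulation, and put

$$a=a(y):=b(\nu(y)).$$

The map $a$ is continuous and piecewise linear, and $f(a)=y$.

Among all $\lambda$ with the same $y$, the vector $\nu$ minimizes $t$, and hence it minimizes every $T_p$. Since $f$ shrinks no distance in $P$, (1) shows that for every $\lambda$ and $p$,

$$V(\lambda)\le T_p,\qquad V(\nu)+\|a-p\|^2\le T_p.\tag{7}$$

Put $u:=b(\lambda)-a$. Then $f(u)=0$, so (4) and (7) give

$$\|u\|^2\le2\kappa T_p\quad\text{for every }p\in P.\tag{8}$$

For $h\in\mathbb{R}^d$, define $e_p(\lambda,h):=2u^\top(a-p)-h^\top(y-f(p))$. Expanding the square gives

$$\pi_p(b(\lambda))^2=\pi_p(a)^2+h^\top(y-f(p))+e_p(\lambda,h)+\|u\|^2.\tag{9}$$

The next lemma says that a single vector $h$ makes all of the errors $e_p$ small.

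**Lemma 8.** *There is a cube $B\subset\mathbb{R}^d$ such that, for every $\lambda\in\Delta(P)$, some $h\in B$ satisfies $|e_p(\lambda,h)|\le3\kappa T_p$ for all $p\in P$.*

*Proof.* Fix $\lambda$, and suppose that no $h\in\mathbb{R}^d$ satisfies the inequalities. Then the subspace $\{(h^\top(y-f(p)))_p:h\in\mathbb{R}^d\}$ of $\mathbb{R}^P$ misses the compact box with center $(2u^\top(a-p))_p$ and half-widths $3\kappa T_p$. By separation, there is $\xi\in\mathbb{R}^P$ with $\|\xi\|_1=1$ such that $z:=\sum_p\xi_p(a-p)$ satisfies

$$f(z)=0\qquad\text{and}\qquad2u^\top z>3\kappa\tau,\quad\text{where }\tau:=\sum_p|\xi_p|T_p.$$

Let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\xi$. The vectors

$$\lambda':=\xi^-+\|\xi^+\|_1\,\nu,\qquad\lambda'':=\xi^++\|\xi^-\|_1\,\nu$$

lie in $\Delta(P)$, and $b(\lambda')-b(\lambda'')=z$. By (1) and (7),

$$V(\lambda')+V(\lambda'')\le\sum_p(\lambda'_p+\lambda''_p)\|p-a\|^2=\sum_p|\xi_p|\big(\|p-a\|^2+V(\nu)\big)\le\tau.$$

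Now (4) gives $\|z\|^2\le\kappa\tau$, and (8) gives $\|u\|^2\le2\kappa\tau$. Therefore $2u^\top z\le\|u\|^2+\|z\|^2\le3\kappa\tau$, a contradiction.

It remains to bound $h$. Let $W$ be the span of the differences $f(p)-f(q)$. Every $y-f(p)$ lies in $W$, so we may project $h$ onto $W$ without changing any $e_p$. Subtracting $e_q$ from $e_p$ bounds $|h^\top(f(p)-f(q))|$ independently of $\lambda$. Since these differences span $W$, the norm of $h$ is also bounded independently of $\lambda$. □

We also need to convert a function into a weighted distance function without raising the dimension.

**Lemma 9.** *Let $Z\subset\mathbb{R}^N$ be compact and convex, let $\gamma:Z\to(0,\infty)$ be continuous, and let $c>1$. There is a finite weighted set $Q\subset\mathbb{R}^N$ such that $\mathrm{Pers}(\mathrm{d}_Q)$ is a $c$-approximation to $\mathrm{Pers}(\gamma)$.*

*Proof.* Choose $\eta>0$ so that $\gamma(z)\le c\gamma(z')$ whenever $\|z-z'\|\le\eta$, and put $L=(\max\gamma)/\eta$. For a finite set $Z'\subset Z$, let $Q$ consist of the points $Lz'$ with weights $\gamma(z')$, for $z'\in Z'$. For $z\in Z$,

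$$\mathrm{d}_Q(Lz)^2=\min_{z'\in Z'}\big(L^2\|z-z'\|^2+\gamma(z')^2\big).$$

Every term is at least $\gamma(z)^2/c^2$, whether or not $\|z-z'\|\le\eta$. If $Z'$ is dense enough, then the minimum is at most $c^2\gamma(z)^2$ for all $z$, because $\gamma$ is uniformly continuous and bounded away from zero. This proves the claim for the restriction of $\mathrm{d}_Q$ to $LZ$.

Moving a point straight to its nearest point in $LZ$ does not increase its distance to any point of $Q$. So each sublevel set of $\mathrm{d}_Q$ deformation retracts onto its intersection with $LZ$, and the restriction has the same persistent homology as $\mathrm{d}_Q$. □

**Theorem 10.** *Let $2\le k\le n$, and suppose that $P$ has a $(\theta,m)$-projection into $\mathbb{R}^d$. There is a finite weighted set $Q\subset\mathbb{R}^{2d+1}$ such that $\mathrm{Pers}(\mathrm{d}_Q)$ is a $(1+10\theta/m)$-approximation to $\mathrm{Pers}(\mathrm{d}_P^k)$.*

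*Proof.* Let $B$ be the cube of Lemma 8, and put $Z=Y\times B\subset\mathbb{R}^{2d+1}$. On $Z$, define

$$\Psi_p(y,t,h):=\max\{\pi_p(a(y))^2+h^\top(y-f(p)),\ T_p/4\},$$

and let $\Psi$ be the $k$th smallest of these values. On $\Delta(P)\times B$, define

$$R:=\max_p\max\{0,\ |e_p|-3\kappa T_p\},\qquad H:=\Phi+\frac{R}{20\kappa},\qquad H':=\Psi+\frac{R}{20\kappa}.$$

All of these functions are nonnegative, continuous, and semialgebraic.

We first compare $H$ and $H'$. By (8) and (9),

$$|\Phi_p-\Psi_p|\le|e_p|+\|u\|^2\le R+5\kappa T_p\le R+20\kappa\min\{\Phi_p,\Psi_p\}.$$

Passing to $k$th smallest values gives $\Phi\le(1+20\kappa)\Psi+R$ and $\Psi\le(1+20\kappa)\Phi+R$. Adding $R/(20\kappa)$, we obtain

$$H\le(1+20\kappa)H',\qquad H'\le(1+20\kappa)H.\tag{10}$$

For fixed $\lambda$, the function $H$ is convex in $h$. Its minimum over $B$ is $\Phi(\lambda)$, by Lemma 8. Lemmas 1 and 7 therefore give

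$$\mathrm{Pers}(\sqrt H)=\mathrm{Pers}(\mathrm{d}_P^k).$$

Now consider the linear surjection $(\lambda,h)\mapsto(y,t,h)$ from $\Delta(P)\times B$ to $Z$. On each fiber, $a$, $T_p$, and $\Psi$ are constant, and each $e_p$ is affine. So $H'$ is convex on each fiber. Let $\gamma:Z\to[0,\infty)$ be the square root of its minimum over the fiber. Lemma 1 gives $\mathrm{Pers}(\gamma)=\mathrm{Pers}(\sqrt{H'})$. By (10), this is a $\sqrt{1+20\kappa}$-approximation to $\mathrm{Pers}(\mathrm{d}_P^k)$.

The nonempty fibers of a linear map on a polytope vary continuously in the Hausdorff metric, by Hoffman's error bound [10]. Hence $\gamma$ is continuous. Since $k\ge2$ and the points of $P$ are distinct, $\mathrm{d}_P^k$ is positive everywhere. Then $\Phi$ is positive, and so is $\gamma$ by (10). Because $\sqrt{1+20\kappa}<1+10\kappa$, Lemma 9 with $c$ close to $1$ completes the proof. □

### 3.4 The Target Dimension

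We can now state the main theorem.

**Theorem 11.** *Let $P\subset\mathbb{R}^D$ be a set of $n$ weighted points, let $0<\varepsilon\le1/2$, and let $0<\delta<1$.*

1. *Let $m$ be an integer with $1\le m\le1/\varepsilon$, and let $A$ be a $d\times D$ standard Gaussian matrix with*
$$d\ge C\left(\frac{\min\{\log(2+n/m),\ \omega^2\}}{m\varepsilon^2}+\frac{\log(2/\delta)}{m^2\varepsilon^2}\right).$$
*Put $f=A/\sqrt{(1-\varepsilon m/3)d}$. With probability at least $1-\delta$, $\mathrm{Pers}(\mathrm{d}_{f(P_m)})$ is a $(1+\varepsilon)$-approximation to $\mathrm{Pers}(\mathrm{d}_P)$.*

2. *For every $1\le k\le n$, there is a finite weighted set $Q$ in a Euclidean space of dimension*
$$O\!\left(\min\left\{n,\ \frac{\log(2+\varepsilon n)}{\varepsilon},\ \frac{\omega^2}{\varepsilon}\right\}\right)$$
*such that $\mathrm{Pers}(\mathrm{d}_Q)$ is a $(1+\varepsilon)$-approximation to $\mathrm{Pers}(\mathrm{d}_P^k)$.*

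*Proof.* For the first claim, apply Lemma 5 and Theorem 6 with $\theta=\varepsilon m$, and note that $1/\sqrt{1-\varepsilon}\le1+\varepsilon$ for $\varepsilon\le1/2$.

For the second claim, take $\delta=1/2$. If $k=1$, use the first claim with $m=\lfloor1/\varepsilon\rfloor$. If $k\ge2$, use Lemma 5 and Theorem 10 with $\theta=1$ and $m=\lceil10/\varepsilon\rceil$. This gives the last two terms of the minimum. For the term $n$, use the orthogonal projection onto the span of $U_P$. It has rank at most $n-1$ and is a $(\theta,m)$-projection for all $\theta$ and $m$. □

### 3.5 Lower Bounds

The first lower bound holds however many points are used.

**Theorem 12.** *Let $n\ge12$, $0<\varepsilon\le1/48$, and $1\le k\le n/2$. There is a set $P$ of $n$ points with zero weights that has the following property. If $Q\subset\mathbb{R}^d$ is a finite weighted set and, for some $k'$, $\mathrm{Pers}(\mathrm{d}_Q^{k'})$ is a $(1+\varepsilon)$-approximation to $\mathrm{Pers}(\mathrm{d}_P^k)$, then*

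$$d=\Omega\big(\min\{n,\ \varepsilon^{-1}\log(2+\varepsilon n)\}\big).$$

*Proof.* Put $n'=n-k+1\ge n/2$, and let

$$t=\min\{\lfloor1/(24\varepsilon)\rfloor,\lfloor n'/3\rfloor\},\qquad s=\lfloor\log_3(n'/t)\rfloor,\qquad j=ts.$$

Then $t\ge2$ and $s\ge1$. If $t=\lfloor n'/3\rfloor$, then $j=\Omega(n)$. Otherwise $t\ge1/(48\varepsilon)$ and $n'/t\ge\max\{3,12\varepsilon n\}$, so $j=\Omega(\varepsilon^{-1}\log(2+\varepsilon n))$. It suffices to construct $P$ so that $d\ge j$.

Take a maximal set of unit vectors in $\mathbb{R}^s$ with pairwise distances greater than $1$. By comparing volumes, it has at most $3^s$ members. By maximality, every unit vector has inner product at least $1/2$ with some member. Place a copy of this set in each factor of $\mathbb{R}^j=(\mathbb{R}^s)^t$, and add arbitrary unit vectors until there are $n'$ in all. Complete $P$ with $k-1$ points of norm at most $1/4$.

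Put $\rho=1/(2\sqrt t)$ and $\alpha=\sqrt{1-\rho^2}$. A unit vector $v\in\mathbb{R}^j$ has a block of norm at least $1/\sqrt t$. So some unit vector $p\in P$ has $v^\top p\ge\rho$, and then

$$\|\rho v-p\|^2\le\rho^2-2\rho^2+1=\alpha^2.$$

The $k-1$ central points are within $\rho+1/4\le\alpha$ of $\rho v$. Thus the $\alpha$-sublevel set of $\mathrm{d}_P^k$ contains the sphere of radius $\rho$ about the origin.

On the other hand, $\mathrm{d}_P^k(0)=1$, and

$$1/\alpha>1+1/(8t)\ge1+3\varepsilon\ge(1+\varepsilon)^2.$$

So the sublevel set at $(1+\varepsilon)^2\alpha$ misses the origin, and the sphere represents a nonzero class in its $(j-1)$st homology. By the interleaving, the sublevel set of $\mathrm{d}_Q^{k'}$ at $(1+\varepsilon)\alpha$ has nonzero homology in degree $j-1\ge1$. This set is a compact semialgebraic subset of $\mathbb{R}^d$, so $j-1<d$. □

The second lower bound shows that Theorem 11 cannot hold without extra points. It uses Alon's theorem [2]: an $n\times n$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $n^{-1/2}\le\eta<1/4$, has rank $\Omega(\eta^{-2}\log n/\log(1/\eta))$.

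**Proposition 13.** *Let $n^{-1/2}\le\varepsilon\le1/48$, and let $P$ be the $n$ vertices of a regular simplex with unit edges and zero weights. Suppose that $Q\subset\mathbb{R}^d$ has at most $n$ weighted points and that $\mathrm{Pers}(\mathrm{d}_Q)$ is a $(1+\varepsilon)$-approximation to $\mathrm{Pers}(\mathrm{d}_P)$. Then $d=\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$.*

*Proof.* Put $c=1+\varepsilon$. For $0\le\alpha<1/(2c^2)$, the map on $H_0$ of $\mathrm{Pers}(\mathrm{d}_P)$ from $\alpha$ to $c^2\alpha$ has rank $n$. So the $c\alpha$-sublevel set of $\mathrm{d}_Q$ has $n$ components. Taking $\alpha=0$ shows that $Q$ consists of $n$ distinct points $q_1,\dots,q_n$ of weight zero. Letting $\alpha$ increase shows that their pairwise distances are at least $1/c$.

By the Persistent Nerve Lemma (see [20, Section 2]), we may compute with Čech complexes. For $1/2\le\alpha<1/\sqrt3$, the Čech complex of $P$ is the complete graph. Since $c^2/2<1/\sqrt3$, the Čech complex of $Q$ at scale $c/2$ has first Betti number at least $\binom{n-1}{2}$. Every proper subgraph of the complete graph has a smaller cycle space than this. So all edges are present, and all distances in $Q$ are at most $c$.

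The matrix with entries $1-\|q_i-q_j\|^2$ therefore has unit diagonal and off-diagonal entries of absolute value at most $3\varepsilon$. Its rank is at most $d+2$, and Alon's theorem applies. □

## 4 Discussion

We have determined, up to a constant factor, the dimension in which weighted distance functions can $(1+\varepsilon)$-approximate the persistent homology of $\mathrm{d}_P^k$. It grows linearly in $1/\varepsilon$, while the dimension needed for pairwise distances grows quadratically. For $k=1$, the reason is visible in the proof of Theorem 6. When a distribution is replaced by the centroid of $m$ samples, all but a $1/m$ fraction of its variance moves into the weights, which the projection does not change.

**Persistence in high degrees** Sheehy observed that his theorem makes persistence negligible in degrees well above $\varepsilon^{-2}\log n$. Theorem 11 lowers this threshold. For all weights and all $k$, every pair of $\mathrm{Pers}(\mathrm{d}_P^k)$ in degree at least $C\varepsilon^{-1}\log(2+\varepsilon n)$ has death-to-birth ratio at most $(1+\varepsilon)^2$. The example in Theorem 12 shows that this threshold has the right order for $1/n\le\varepsilon\le1/48$ and $k\le n/2$.

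**Other projections** Theorems 6 and 10 are deterministic. By the first part of Lemma 5, they apply, after rescaling, to any linear JL map for $P_m$, including sparse and fast transforms. At the optimal dimension, the map needs only constant distortion.

**Open Problems** We do not know how many points are needed to reach the optimal dimension. Proposition 13 rules out $n$ points, and our construction for $k=1$ uses $(2+\varepsilon n)^{O(1/\varepsilon)}$. For $k\ge2$, it would be useful to have a construction of bounded size, and one that is as direct as projecting centroids. Finally, when no extra points are allowed, a factor of $\log(1/\varepsilon)$ remains between Proposition 13 and the upper bound of [20].
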